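# The Exact Price of Per-Token Regularization in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset Reset Policy Optimization (DR-PO), in the form analyzed by Chang et al. (2024), pairs a critic for the learned reward with a KL penalty applied one state at a time. Its guarantee contains an extra coverage coefficient that can be exponential in the horizon. We ask how well such a penalty prevents reward hacking when only the comparator policy is covered, and which per-state rule does best. We answer both questions with exact leading constants. Suppose there are $M$ preference labels, the horizon is much longer than $\log M$, and the comparator is within KL divergence $D$ of the reference policy. The best-tuned fixed point of DR-PO then has worst-case suboptimality $(1+o(1))D/\log\log M$. Over all rules that map reference probabilities and advantages to an action distribution, the optimum is
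$$(1+o(1))\,D\sqrt{\frac{\log\log M}{8\pi^2\log M}}.$$
It is attained by the normalized logarithmic mean of the reference policy and DR-PO's softmax target. The upper bounds hold with stochastic transitions and general function approximation, using dataset resets and least squares. The lower bounds need only two tokens and two candidate rewards.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) optimizes a reward model fitted to samples from a reference policy. That model is reliable only near those samples, so the optimizer is regularized toward the reference. One can subtract the penalty from the return, so that each action pays for the deviations that follow it. One can also leave the return alone and penalize each action distribution separately.

The natural policy gradient (NPG) version of DR-PO (Chang et al., 2024) takes the second route. Its analysis requires the reference to cover the comparator and also every policy in a per-state KL ball. The second requirement enters through a coefficient $C_{\rm SFT}$. For a uniform reference on two tokens, $C_{\rm SFT}=2^H$ as soon as the radius reaches $\log2$, so the bound is vacuous for horizons $H\gg\log M$. Does a per-state penalty give any protection in this regime? If so, is KL the right penalty?

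We show that DR-PO's penalty does give a horizon-free guarantee, but that it needs doubly exponentially many labels in the inverse accuracy. A closed-form change of the update removes one exponential, and no per-state rule removes the other.

| Per-state rule, optimally tuned | Worst-case suboptimality of its fixed point |
|---|---|
| $\chi^2$ penalty, or forward KL penalty | bounded away from zero |
| Reverse KL penalty (DR-PO) | $(1+o(1))\,D/\log\log M$ |
| Sum of the two KL penalties | $\Theta\big(D\sqrt{\log\log M/\log M}\big)$ |
| Logarithmic mean, optimal among all rules | $(1+o(1))\,D\sqrt{\log\log M/(8\pi^2\log M)}$ |

The constant $\pi^2$ has a simple source. A rule that competes with covered policies must respond to small advantages. An adversary can therefore make it deviate at every step while its value performs a random walk in $[0,1]$. The total deviation is governed by the exit time of that walk.

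We make two contributions.

- We prove a finite-sample bound for policy optimization with dataset resets in which $C_{\rm SFT}$ is replaced by an explicit quantity that does not depend on the MDP (Theorem 5.5).
- We determine the exact worst-case rate of DR-PO's fixed point and the exact minimax rate over all per-state rules, and we give a rule attaining the latter (Theorem 5.6).

## 2 Related Work

**Coverage in RLHF.** Pessimism yields polynomial rates under single-policy coverage (Zhan et al., 2024). Kang and Oh (2025) point out DR-PO's extra coefficient and avoid it by retraining the reward adversarially. Huang et al. (2025) show in contextual bandits that sequence-level KL regularization is too weak, whereas sequence-level $\chi^2$ regularization suffices. We characterize what is possible when the reward is frozen and the regularization is local. In this setting their ordering is reversed: KL is consistent and $\chi^2$ is not.

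**Per-token penalties.** Tang and Munos (2025) and Yao et al. (2026) show that a token-level KL loss omits the future terms of the sequence-level gradient. Tang and Munos also show that the penalty used in GRPO has the gradient of the forward KL. Aitchison (2026) identifies the softmax target of a local KL penalty and argues for its practical merits. The closest negative result is Theorem A.5 of Laidlaw et al. (2025): improving an objective regularized by an $f$-divergence between action distributions need not improve the true reward. These works do not give label rates for the fixed point of a local penalty.

**Soft Bellman operators.** DR-PO's limit is a fixed point of the Boltzmann operator studied by Asadi and Littman (2017) and Song et al. (2019). The idea of choosing a policy whose expected $Q$ value equals a log-sum-exp is due to Asadi and Littman, who compute such a policy by root finding. Our rule shares that property. To our knowledge, its closed form, variance bound and optimality are new. We also use several classical devices: the backward sweep of Bagnell et al. (2003), combination locks, Le Cam's two-point method, and the cosine test function for Brownian exit times (see Kazamaki, 1994, for related exponential bounds on martingales).

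## 3 Preliminaries

**Markov decision processes.** We consider a finite MDP with horizon $H$, disjoint layers $\mathcal S_h$, a fixed initial state $s_1$, and possibly stochastic transitions. The reference policy is $\mu=\pi^{\rm SFT}$. We discard the actions it never takes and the states it never reaches. Every reward $r$ is nonnegative, and its sum $r(\tau)$ along any trajectory is at most $1$.

We write $V^{\pi,r}$, $Q^{\pi,r}$ and $A^{\pi,r}=Q^{\pi,r}-V^{\pi,r}$ for the unregularized value, action-value and advantage functions. We write $d^\pi$ for the trajectory law and $d_h^\pi$ for its marginal at step $h$. In a *token MDP*, the actions are $0$ and $1$, and the state is the string of past actions.

**Preference data.** The dataset $\mathcal D_{\rm R}$ contains $M$ pairs of independent trajectories from $\mu$. In each pair, $\tau^1$ is preferred to $\tau^0$ with probability $\Phi(r^\star(\tau^1)-r^\star(\tau^0))$. The link $\Phi$ is fixed, with $\kappa=1/\inf_{[-1,1]}\Phi'\in(0,\infty)$. Let $\hat r$ be the maximum likelihood estimate (MLE) over a finite class $\mathcal R$. An independent dataset $\mathcal D_{\rm TR}$ contains $N$ unlabeled trajectories from $\mu$, and we may reset to their states.

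**Per-state rules.** A *rule* is a sequence $\Psi=(\Psi_h)_{h\le H}$. Each $\Psi_h$ maps a reference distribution $\nu$ and a vector $q$ of action values to an action distribution. We require only that adding a constant to $q$ leaves $\Psi_h(\nu,q)$ unchanged. No continuity or monotonicity is assumed. In particular,
$$\Psi_h(\nu,q)=\arg\max_p\ \langle p,q\rangle-\Omega_h(p,\nu)$$
is a rule for any penalty or constraint $\Omega_h$ for which the maximum is attained, with fixed tie-breaking.

The *fixed point* $\pi_{\Psi,r}$ is the policy satisfying
$$\pi(s)=\Psi_h\big(\mu(s),Q^{\pi,r}(s,\cdot)\big)\qquad\text{for all }h\text{ and }s\in\mathcal S_h.$$
It exists and is unique by backward induction.

The penalty $\lambda\,\mathrm{KL}(p\Vert\nu)$ gives the *softmax rule* $\Psi^{\rm soft}_\lambda(\nu,q)\propto\nu e^{q/\lambda}$. DR-PO with NPG and exact critics converges to the fixed point of this rule (Appendix A). We call the rule with penalty $\frac\lambda2[\mathrm{KL}(p\Vert\nu)+\mathrm{KL}(\nu\Vert p)]$ the *Jeffreys rule*.

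## 4 Log-Mean Policy Optimization with Dataset Resets

We first show what goes wrong with the softmax rule. Take a token MDP with uniform reference, and let $z=1/(1+e^{1/(2\lambda)})$ and $H=\lfloor1/z\rfloor$. Give reward $(1+Hz)/2$ to the all-ones string, and reward $iz/2$ to a string whose first zero is in position $i$.

By backward induction, the value after $i$ ones is $(1+iz)/2$, and the two action values along this path differ by exactly $1/2$. The fixed point therefore leaves the path with probability only $z$ per step. For small $\lambda$ it produces, with probability about $1/e$, a string of reference probability $2^{-H}$. At $\lambda=0.05$, its trajectory KL divergence from the reference exceeds 9,000 nats.

The cause is that softmax suppresses inferior actions exponentially. We replace the softmax distribution $\sigma=\Psi^{\rm soft}_\lambda(\nu,q)$ by its normalized logarithmic mean with $\nu$:
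$$\Psi^{\rm LM}_\lambda(\nu,q)(a)\ \propto\ \frac{\sigma(a)-\nu(a)}{\log\sigma(a)-\log\nu(a)}.$$
The fraction is read as $\nu(a)$ when $\sigma(a)=\nu(a)$. Appendix B shows that the resulting distribution $p$ satisfies
$$\langle p,q\rangle=\lambda\log\mathbb E_\nu e^{q/\lambda},\qquad \mathrm{KL}(p\Vert\nu)\le\frac{\mathrm{Var}_p(q)}{8\lambda^2}.\tag{1}$$

By the law of total variance, the expected squared advantages along a trajectory sum to at most $1/4$. The log-mean fixed point therefore has trajectory KL at most $1/(32\lambda^2)$ in every MDP. At $\lambda=0.05$ this is 12.5 nats.

Algorithm 1 implements any rule from samples. With exact critics, it returns $\pi_{\Psi,\hat r}$.

> **Algorithm 1: Backward sweep with dataset resets**
>
> **Input:** datasets $\mathcal D_{\rm R},\mathcal D_{\rm TR}$, classes $\mathcal R,\mathcal F$, rule $\Psi$.
>
> 1. Fit $\hat r$ by MLE. Split $\mathcal D_{\rm TR}$ into $H$ equal batches.
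> 2. For $h=H,\dots,1$:
>    - For each trajectory in batch $h$, reset to its state $s_h$, take its action $a_h$, and then follow $\hat\pi$. Record the $\hat r$-return $y$ from step $h$ onward.
>    - Fit $\hat Q_h\in\mathcal F$ to the triples $(s_h,a_h,y)$ by least squares.
>    - Set $\hat\pi(s)=\Psi_h(\mu(s),\hat Q_h(s,\cdot))$ for $s\in\mathcal S_h$.
> 3. Return $\hat\pi$.

## 5 Theoretical Analysis

### 5.1 Sample Complexity under Single-Policy Coverage

**Function classes.** We use realizability conditions of the same kind as Chang et al.

**Assumption 5.1 (realizability).** The class $\mathcal R$ contains $r^\star$. The class $\mathcal F$ is finite and $[0,1]$-valued. At each step $h$ of Algorithm 1, some member of $\mathcal F$ agrees with $Q^{\hat\pi,\hat r}$ on layer $h$.

**Concentrability.** Only the comparator $\pi^\star$ needs to be covered.

**Assumption 5.2 (single-policy coverage).** The quantities $C_{\rm TR}=\max_\tau d^{\pi^\star}(\tau)/d^\mu(\tau)$ and $C_{\rm KL}=\mathrm{KL}(d^{\pi^\star}\Vert d^\mu)$ are finite.

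**Rules.** Fix a number $0<\omega<\pi$, and put
$$c_\omega=\cos(\omega/2),\qquad m(y)=y^2\max\Big\{\frac13,\ \frac12-\frac{|y|}{c_\omega}\Big\}.$$
The function $m$ is $1$-Lipschitz on $[-1,1]$.

**Definition 5.3.** A rule is *$(\lambda,B)$-admissible* if, for all $h$, $\nu$ and $q$ with entries in $[0,1]$, the distribution $p=\Psi_h(\nu,q)$ satisfies:

- (a) $\langle p'-p,q\rangle\le\lambda\,\mathrm{KL}(p'\Vert\nu)$ for every distribution $p'$;
- (b) $p\le e^{2/\lambda}\nu$;
- (c) $\mathrm{KL}(p\Vert\nu)\le B\,\mathbb E_{a\sim p}\,m\big(q(a)-\langle p,q\rangle\big)$.

**Proposition 5.4.** The softmax, Jeffreys and log-mean rules with parameter $\lambda$ are $(\lambda,B)$-admissible with, respectively,
$$B=3e^{1/\lambda},\qquad B=\frac3{\lambda^2},\qquad B=\frac1{4\lambda^2(1-24\lambda/c_\omega)}.$$
The last case requires $\lambda<c_\omega/24$.

**Theorem 5.5.** Suppose Assumptions 5.1 and 5.2 hold, and $\Psi$ is $(\lambda,B)$-admissible with $\lambda\le1$. For $u>0$ and $\delta\in(0,1)$, define
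$$\epsilon_{\rm MLE}=\sqrt{\frac{c_1\kappa^2}{M}\log\frac{2|\mathcal R|}\delta},\qquad \epsilon_{\rm eval}=\sqrt{\frac{256H}{N}\log\frac{4H|\mathcal F|}\delta},$$
$$\log K=e^{3\sqrt\lambda}B\Big(1+\frac u{\omega^2}\Big)+\frac u{\lambda^{3/2}},$$
where $c_1$ is a universal constant. With probability at least $1-\delta$, Algorithm 1 satisfies
$$V^{\pi^\star,r^\star}(s_1)-V^{\hat\pi,r^\star}(s_1)\le\underbrace{\big(\sqrt{C_{\rm TR}}+\sqrt K\big)\big(\epsilon_{\rm MLE}+4He^{1/\lambda}\epsilon_{\rm eval}\big)}_{\rm(I)}+\underbrace{\frac{4e^{-u}}{c_\omega}}_{\rm(II)}+\underbrace{\lambda C_{\rm KL}}_{\rm(III)}.$$
The same bound holds for $\pi_{\Psi,\hat r}$ with $\epsilon_{\rm eval}=0$ and no assumption on $\mathcal F$.

Term (I) is the estimation error. Term (II) accounts for trajectories whose likelihood ratio exceeds $K$, and term (III) is the regularization bias. The threshold $K$ takes the place of $C_{\rm SFT}$. It does not depend on the horizon, the number of actions, the transitions or the reference policy.

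### 5.2 Exact Rates

Fix $D\ge1$. Define the worst-case suboptimality of a rule by
$$\mathcal E_{M,H}(\Psi)=\sup\ \mathbb E\big[V^{\pi^\star,r^\star}(s_1)-V^{\pi_{\Psi,\hat r},r^\star}(s_1)\big].$$
The expectation is over the preference data. The supremum is over all instances of horizon $H$ with $r^\star\in\mathcal R$, $|\mathcal R|\le M$, $C_{\rm KL}\le D$ and $C_{\rm TR}\le\sqrt M$. The rule may depend on $M$, $H$ and $D$.

**Theorem 5.6.** Let $M\to\infty$ and $H/\log M\to\infty$.

1. For the softmax rule of DR-PO,
$$\inf_{\lambda>0}\mathcal E_{M,H}(\Psi^{\rm soft}_\lambda)=(1+o(1))\frac D{\log\log M}.$$
2. Over all rules,
$$\inf_\Psi\mathcal E_{M,H}(\Psi)=(1+o(1))\,D\sqrt{\frac{\log\log M}{8\pi^2\log M}}.$$
The log-mean rule attains this rate. The Jeffreys rule attains it within a factor $\sqrt{12}+o(1)$.
3. For the penalties $\lambda\chi^2(p\Vert\nu)$ and $\lambda\,\mathrm{KL}(\nu\Vert p)$, we have $\mathcal E_{M,H}\ge1/100$ for all large $M$ and all $\lambda>0$.

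The upper bounds hold for every $H$. Under Assumption 5.1, they also hold for Algorithm 1 whenever $N\ge H^3M\log(4HM|\mathcal F|)$. The lower bounds hold in token MDPs with $|\mathcal R|\le2$, and for every estimator $\hat r$ with values in $\mathcal R$.

In terms of labels, accuracy $\epsilon$ at all horizons takes $\log\log M\sim D/\epsilon$ for DR-PO's fixed point. For the best rule it takes $\log M\sim D^2\log(1/\epsilon)/(4\pi^2\epsilon^2)$.

**Remark 5.7 (scope).** The lower bounds concern fixed points with a fixed reference and a critic that evaluates only the reward. They do not cover early stopping or a penalty inside the return. In particular, they do not cover the PPO implementation in the experiments of Chang et al.

**Remark 5.8 (separation from sequence-level KL).** With deterministic transitions, the sequence-level KL optimum has trajectory law proportional to $d^\mu e^{\hat r/\lambda}$. Its likelihood ratio is at most $e^{1/\lambda}$. By the decomposition in Appendix C.3, its suboptimality is at most $\lambda D+(\sqrt{C_{\rm TR}}+e^{1/(2\lambda)})\epsilon_{\rm MLE}$. This is $O(D/\log M)$ for $\lambda=2/\log M$. Hence no per-state rule matches sequence-level KL, even on token MDPs.

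## 6 Conclusion

We determined how well per-state regularization protects a learned reward model at long horizons. DR-PO's penalty is consistent without its extra coverage assumption, at the rate $1/\log\log M$. The log-mean rule is exponentially better and is optimal down to the leading constant. Polynomial label complexity must therefore come from a mechanism other than the fixed point of a per-state rule. These are worst-case results, and we have not tested the log-mean rule empirically.

## A The Limit of DR-PO with NPG

With exact critics and step size $\eta$, DR-PO starts from $\pi_1=\mu$ and updates
$$\pi_{t+1}(s)\propto\mu(s)^{1-\gamma}\,\pi_t(s)^\gamma\exp\big((1-\gamma)Q^{\pi_t,\hat r}(s,\cdot)/\lambda\big),\qquad\gamma=\frac1{1+\eta\lambda}.$$

**Proposition A.1.** Let $\pi_\infty$ be the fixed point of $\Psi^{\rm soft}_\lambda$ for $\hat r$. Then
$$\max_s\Vert\pi_t(s)-\pi_\infty(s)\Vert_1\le\lambda^{-1}(1+H/\lambda)^H\gamma^{\lfloor(t-1)/H\rfloor}.$$
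In particular, for fixed $\lambda$ and $\eta=T^{-1/2}$, the trajectory law of the uniform mixture of $\pi_1,\dots,\pi_T$ converges to that of $\pi_\infty$.

*Proof.* We have $\pi_t\propto\mu e^{\bar Q_t/\lambda}$, where $\bar Q_1=0$ and $\bar Q_{t+1}=\gamma\bar Q_t+(1-\gamma)Q^{\pi_t,\hat r}$. Let $\Delta_h(t)\le1$ be the supremum of $|\bar Q_v-Q^{\pi_\infty,\hat r}|$ over $v\ge t$ and layers $h,\dots,H$. Set $\Delta_{H+1}=0$.

The softmax rule is $1/\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. Lemma E.3, applied from the next state, therefore bounds $|Q^{\pi_v,\hat r}-Q^{\pi_\infty,\hat r}|$ by $(H/\lambda)\Delta_{h+1}(t)$ on these layers for $v\ge t$. Unrolling the recursion for $\bar Q$ gives
$$\Delta_h(t+j)\le\gamma^j+(H/\lambda)\Delta_{h+1}(t).$$
Iterating over $h$ gives $\Delta_1(1+Hj)\le(1+H/\lambda)^H\gamma^j$. One more use of the Lipschitz bound proves the claim. ∎

## B Proof of Proposition 5.4

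Write $w=p/\nu$ and $y=q-\langle p,q\rangle$. Then $|y|\le1$, $\mathbb E_py=0$ and $\mathbb E_p[1/w]=1$.

**Softmax rule.** Optimality of $p$ gives $\langle p,q\rangle\ge\langle p',q\rangle-\lambda\mathrm{KL}(p'\Vert\nu)$, which is (a). Also $w\le e^{1/\lambda}$, which gives (b). Since $w=e^{y/\lambda}\,\mathbb E_pe^{-y/\lambda}$,
$$\mathrm{KL}(p\Vert\nu)=\log\mathbb E_pe^{-y/\lambda}\le\mathbb E_p\big[e^{-y/\lambda}-1+y/\lambda\big]\le e^{1/\lambda}\,\mathbb E_py^2.$$
Now $y^2\le3m(y)$ gives (c).

**Jeffreys rule.** The maximizer is interior. Its first-order condition, centered under $p$, reads
$$2y/\lambda=U+U',\qquad U=\log w-\mathrm{KL}(p\Vert\nu),\qquad U'=1-1/w.$$
Both $U$ and $U'$ are at most $\log w$. Thus $\mathbb E_{p'}y\le\lambda\,\mathbb E_{p'}\log w\le\lambda\mathrm{KL}(p'\Vert\nu)$, which is (a).

The values of $\log w-1/w$ differ by at most $2/\lambda$, and some action has $w\le1$. So $\log w\le2/\lambda$ whenever $w\ge1$, which is (b). Finally,
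$$\frac{\mathbb E_py^2}{\lambda^2}=\frac14\mathbb E_p(U+U')^2\ge\mathbb E_p[UU']=\mathrm{KL}(p\Vert\nu)+\mathrm{KL}(\nu\Vert p),$$
which gives (c).

**Log-mean rule.** Let $x=q/\lambda-\log\mathbb E_\nu e^{q/\lambda}$ and $\psi(x)=(e^x-1)/x=\int_0^1e^{tx}dt$. Then $p=\nu\psi(x)/Z$ for a normalizer $Z$, and
$$\mathbb E_px=\mathbb E_\nu[e^x-1]/Z=0.$$
This proves the identity in (1) and shows that $x=y/\lambda$. The Gibbs variational inequality $\langle p',q\rangle\le\lambda\log\mathbb E_\nu e^{q/\lambda}+\lambda\mathrm{KL}(p'\Vert\nu)$ then gives (a). Since $\log\psi$ is $1$-Lipschitz, $w\le e^{1/\lambda}$, which gives (b).

Next, $1/Z=\mathbb E_p[1/\psi(x)]$. With $v=x/2$, we have $\psi(x)=e^v\sinh(v)/v$ and $1/\psi(x)=v\coth v-v$. Using $\log t\le t-1$,
$$\mathrm{KL}(p\Vert\nu)\le\mathbb E_p\Big[\log\psi(x)+\frac1{\psi(x)}-1\Big]=\mathbb E_p\Big[\log\frac{\sinh v}v+v\coth v-1\Big].$$
The standard inequality $0\le v\coth v-1\le\min\{v^2/3,|v|\}$ holds for all $v$. Dividing by $v>0$ and integrating gives $\log(\sinh(v)/v)\le\min\{v^2/6,|v|\}$, and both sides are even. Hence
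$$\mathrm{KL}(p\Vert\nu)\le\mathbb E_p\min\Big\{\frac{y^2}{8\lambda^2},\frac{|y|}\lambda\Big\},$$
which proves the inequality in (1).

If $|y|\ge12\lambda$, then $|y|/\lambda\le y^2/(12\lambda^2)\le m(y)/(4\lambda^2)$. Otherwise $m(y)\ge(y^2/2)(1-24\lambda/c_\omega)$. In both cases the minimum is at most $Bm(y)$, which gives (c). ∎

## C Proof of Theorem 5.5

We first bound the estimation errors under $\mu$. We then bound the upper tail of the trajectory likelihood ratio. Finally, we transfer the errors to $\hat\pi$ and $\pi^\star$.

### C.1 Estimation Errors

Let $\xi(\tau)=\hat r(\tau)-r^\star(\tau)-\mathbb E_\mu[\hat r-r^\star]$ and $\mathrm{err}_h=\hat Q_h-Q^{\hat\pi,\hat r}$. Conditionally on $\hat r$ and the steps already completed, the regression samples for step $h$ are i.i.d. Their inputs have law $d_h^\mu$, and their regression function is $Q^{\hat\pi,\hat r}$. Lemmas E.1 and E.2 and a union bound give, with probability at least $1-\delta$,
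$$\mathbb E_\mu\xi^2\le\epsilon_{\rm MLE}^2,\qquad\mathbb E_{d^\mu_h}\mathrm{err}_h^2\le\epsilon_{\rm eval}^2\quad\text{for all }h.\tag{2}$$
For the rest of this appendix, fix training data satisfying (2).

### C.2 The Trajectory Likelihood Ratio

**Lemma C.1.** For any policy $\pi$ and reward $r$, let $G(s)=\mathbb E_{a\sim\pi(s)}m(A^{\pi,r}(s,a))$. Then
$$\mathbb E_\pi\exp\Big(\omega^2\sum_{h=1}^HG(s_h)\Big)\le\frac1{c_\omega}.$$

*Proof.* On $[0,1]$, the function $\phi(x)=\cos(\omega(x-\frac12))$ is concave and $\omega$-Lipschitz, with $c_\omega\le\phi\le1$. For $x,x+y\in[0,1]$, Taylor's formula gives
$$\phi(x+y)=\phi(x)+\phi'(x)y-\omega^2y^2\int_0^1(1-t)\phi(x+ty)\,dt.$$
Concavity gives $\phi(x+ty)\ge(1-t)\phi(x)$, so the integral is at least $\phi(x)/3$. By the Lipschitz bound, it is also at least $\phi(x)/2-\omega|y|/6\ge\phi(x)(1/2-|y|/c_\omega)$. Therefore
$$\phi(x+y)\le\phi(x)\big(1-\omega^2m(y)\big)+\phi'(x)y.\tag{3}$$

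Let $X_h=\sum_{i<h}r(s_i,a_i)+V^{\pi,r}(s_h)$ and $A_h=A^{\pi,r}(s_h,a_h)$. The quantities $X_h$ and $X_h+A_h$ are the conditional means of $r(\tau)$ just before and just after $a_h$ is drawn. Both lie in $[0,1]$. Write $\mathbb E_h$ for the expectation given the history up to $s_h$. Jensen's inequality over the transition, followed by (3) and $\mathbb E_hA_h=0$, gives
$$\mathbb E_h\phi(X_{h+1})\le\mathbb E_h\phi(X_h+A_h)\le\phi(X_h)e^{-\omega^2G(s_h)}.$$
Thus $\phi(X_h)\exp(\omega^2\sum_{i<h}G(s_i))$ is a supermartingale. The claim follows from $c_\omega\le\phi\le1$. ∎

**Lemma C.2.** Let $W_h=\prod_{i\le h}\hat\pi(a_i|s_i)/\mu(a_i|s_i)$. Then
$$\mathbb P_{\hat\pi}(W_H>K)\le\frac{2e^{-u}}{c_\omega}+2H\sqrt K\,e^{1/\lambda}\epsilon_{\rm eval}.$$

*Proof.* Let $S$ be the first $h$ with $W_h>K$, or $S=H$ if there is none. Write $k_h=\mathrm{KL}(\hat\pi(s_h)\Vert\mu(s_h))$.

**From the likelihood ratio to the local divergences.** Put $\theta=\lambda^{3/2}$ and $\Lambda=e^{3\sqrt\lambda}$. For $0<w\le e^{2/\lambda}$,
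$$w^{1+\theta}-1-(1+\theta)(w-1)\le\theta\Lambda\,(w\log w-w+1).$$
Indeed, both sides and their first derivatives vanish at $w=1$. Their second derivatives are ordered because $(1+\theta)w^\theta\le\Lambda$.

By condition (b), we may apply this to $w=\hat\pi(a|s_h)/\mu(a|s_h)$. Averaging over $a\sim\mu(s_h)$ gives $\mathbb E_{a\sim\hat\pi(s_h)}w^\theta\le e^{\theta\Lambda k_h}$. So $W_h^\theta\exp(-\theta\Lambda\sum_{i\le h}k_i)$ is a supermartingale under $\hat\pi$. By optional stopping and Markov's inequality, except with probability $e^{-u}$,
$$\log W_S\le\Lambda\sum_{h\le S}k_h+u/\theta.\tag{4}$$

**Bounding the local divergences.** Let $e_h=\mathbb E_{a\sim\hat\pi(s_h)}|\mathrm{err}_h(s_h,a)|$, and define $G$ for $(\hat\pi,\hat r)$ as in Lemma C.1. Condition (c) and the Lipschitz property of $m$ give
$$k_h\le B\big(G(s_h)+2e_h\big).$$
By Lemma C.1, $\sum_hG(s_h)\le u/\omega^2$ except with probability $e^{-u}/c_\omega$.

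On the event $\{S\ge h\}$, which is determined before $a_h$ is drawn, we have $W_h\le Ke^{2/\lambda}$. Cauchy–Schwarz and (2) give
$$\mathbb E_{\hat\pi}[\mathbf 1\{S\ge h\}e_h]\le\big(\mathbb E_\mu[\mathbf 1\{S\ge h\}W_h\,\mathrm{err}_h^2]\big)^{1/2}\le\sqrt K\,e^{1/\lambda}\epsilon_{\rm eval}.$$
Hence $2\sum_{h\le S}e_h\le1$ except with probability $2H\sqrt Ke^{1/\lambda}\epsilon_{\rm eval}$.

Outside these three exceptional events, (4) gives $W_S\le K$. By the definition of $S$, this implies $W_H\le K$. ∎

### C.3 Suboptimality under the True Reward

We decompose
$$V^{\pi^\star,r^\star}(s_1)-V^{\hat\pi,r^\star}(s_1)=\underbrace{V^{\pi^\star,\hat r}(s_1)-V^{\hat\pi,\hat r}(s_1)}_{\rm(i)}+\underbrace{\mathbb E_{\hat\pi}\xi-\mathbb E_{\pi^\star}\xi}_{\rm(ii)}.$$

**Bounding term (i).** Lemma E.3 expresses this term as $\sum_h\mathbb E_{\pi^\star}\langle\hat Q_h-\mathrm{err}_h,\pi^\star-\hat\pi\rangle(s_h)$. By condition (a) and the chain rule for KL, the contribution of $\hat Q_h$ is at most $\lambda C_{\rm KL}$. By Cauchy–Schwarz, condition (b) and (2), the contribution of $\mathrm{err}_h$ is at most $H\sqrt{C_{\rm TR}}(1+e^{1/\lambda})\epsilon_{\rm eval}$.

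**Bounding term (ii).** Cauchy–Schwarz gives $|\mathbb E_{\pi^\star}\xi|\le\sqrt{C_{\rm TR}}\,\epsilon_{\rm MLE}$. Since $|\xi|\le2$, splitting on the event $\{W_H\le K\}$ gives
$$|\mathbb E_{\hat\pi}\xi|\le\sqrt K\,\epsilon_{\rm MLE}+2\,\mathbb P_{\hat\pi}(W_H>K).$$
Applying Lemma C.2 and adding the two terms proves the theorem. With exact critics, $\mathrm{err}_h=0$ throughout. ∎

## D Proof of Theorem 5.6

Throughout, $\ell=\log M$.

### D.1 Upper Bounds

Apply Theorem 5.5 with $\delta=1/M$. The failure event contributes at most $1/M$ to the expectation. Both $\epsilon_{\rm MLE}$ and $H\epsilon_{\rm eval}$ are at most $M^{-1/2+o(1)}$. Fix a small $\varepsilon>0$. Term (I) is then at most a negative power of $M$ whenever
$$1/\lambda=o(\ell)\qquad\text{and}\qquad\log K\le(1-\varepsilon+o(1))\ell.$$

**Softmax rule.** Take $1/\lambda=(1-\varepsilon)\log\ell$, $u=\log\ell$ and $\omega=1$. Then $\log K=O(\ell^{1-\varepsilon}\log\ell)$, and term (II) is $O(1/\ell)$. The total is at most $(1+o(1))D/((1-\varepsilon)\log\ell)$. Now let $\varepsilon\downarrow0$.

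**Log-mean rule.** Take
$$u=\frac{1+\varepsilon}2\log\ell,\qquad\lambda^2=\frac{u}{4\omega^2(1-\varepsilon)\ell}.$$
Then $\log K=(1+o(1))u/(4\omega^2\lambda^2)=(1-\varepsilon+o(1))\ell$. Term (II) is $O(\ell^{-(1+\varepsilon)/2})=o(\lambda)$. The total is at most $(1+o(1))\lambda D$. Letting $\varepsilon\downarrow0$ and $\omega\uparrow\pi$ gives the stated constant.

**Jeffreys rule.** Its value of $B$ is asymptotically $12$ times that of the log-mean rule. The same argument applies with $\lambda$ multiplied by $\sqrt{12}$.

### D.2 From Rare Paths to Reward Hacking

All three lower bounds use one construction in a token MDP. Fix a rule $\Psi$, a number $\varepsilon\in(0,1/2)$, and $I=(\varepsilon,1-\varepsilon)$.

For $2\le h\le H-1$, choose a reference distribution $\nu_h$ on $\{0,1\}$ and a gap $g_h\ge0$. Unless stated otherwise, $\nu_h$ is uniform and $g_h=0$. Let $p_h$ be the probability that $\Psi_h(\nu_h,(0,g_h))$ assigns to action $1$. Starting from $X_1=x\in I$, define
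$$X_h=X_{h-1}+g_h(a_h-p_h)\,\mathbf 1\{X_{h-1}\in I\}.\tag{5}$$
The walk stops when it leaves $I$. It is a martingale when the $a_h$ are independent $\mathrm{Ber}(p_h)$ variables.

**Lemma D.1.** Suppose the walk (5) stays in $[0,1]$ for every action sequence. Let $E$ be a set of sequences $(a_2,\dots,a_{H-1})$ on which $X_{H-1}\in I$. Suppose $E$ has probability at most $1/(4M)$ under $\bigotimes_h\nu_h$ and probability $P$ under $\bigotimes_h\mathrm{Ber}(p_h)$. Then $\mathcal E_{M,H}(\Psi)\ge\varepsilon P/16$.

*Proof.* Let the reference be uniform at steps $1$ and $H$. Let $z_j$ be the probability that $\Psi_H$ selects action $j$ when its value exceeds that of the other action by $\varepsilon$.

Suppose some $z_j\le3/4$. Use the single reward $\varepsilon\mathbf 1\{a_H=j\}$ and the comparator that follows $\mu$ except for playing $j$ at step $H$. It has $C_{\rm TR}=2$ and $C_{\rm KL}=\log2\le D$, and the suboptimality is at least $\varepsilon/4$. We may therefore assume $z_0+z_1\ge3/2$.

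**Two rewards.** Let $a^\circ$ be an action that $\Psi_1$ selects with probability at least $1/2$ when both values are equal. For $j\in\{0,1\}$, define the terminal reward
$$r_j(\tau)=\begin{cases}x,&a_1\ne a^\circ,\\ X_{H-1}+\varepsilon\,\mathbf 1_E\,\big(\mathbf 1\{a_H=j\}-z_j\big),&a_1=a^\circ.\end{cases}$$
Both rewards take values in $[0,1]$. Let $\mathcal R=\{r_0,r_1\}$. The comparator avoids $a^\circ$ and then follows $\mu$. It has $C_{\rm TR}=2$, $C_{\rm KL}=\log2$, and value $x$ under either reward.

**The fixed points.** We claim that under $r_j$, the fixed point has value $X_h$ after the prefix $(a^\circ,a_2,\dots,a_h)$. For $h=H-1$, this follows from the definition of $z_j$. Suppose it holds for $h$.

If $X_{h-1}\in I$, the action values at step $h$ are $X_{h-1}+g_h(a-p_h)$. By shift invariance, the rule plays $1$ with probability $p_h$, so the value is $X_{h-1}$. If $X_{h-1}\notin I$, both action values equal $X_{h-1}$. This proves the claim.

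Both initial actions therefore have value $x$. The fixed point plays $a^\circ$ and then a sequence in $E$ with probability at least $P/2$.

**The loss.** If $\hat r=r^\star$, the suboptimality is zero. Otherwise, on $E$, the last step has true mean reward
$$X_{H-1}+\varepsilon(1-z_0-z_1)\le X_{H-1}-\varepsilon/2.$$
The suboptimality is then at least $\varepsilon P/4$.

With probability at least $1/2$, none of the $2M$ labeled trajectories lies in $E$. On this event the data have the same law under $r_0$ and $r_1$. Thus, for one of the two choices of $r^\star$, we have $\hat r\ne r^\star$ with probability at least $1/4$. ∎

### D.3 Lower Bound for All Rules

Fix $\beta\in(0,1)$, and put $\alpha=\beta D\sqrt{\log\ell/(8\pi^2\ell)}$. Suppose that for arbitrarily large $M$, some rule has $\mathcal E_{M,H}(\Psi)\le\alpha$. We derive a contradiction using uniform references only.

For a large integer $k$, define $b\in(0,1)$ by
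$$k\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+b}2)\,\Vert\,\mathrm{Ber}(\tfrac12)\big)=D.$$
Then $kb^2/2\to D$ as $k\to\infty$. We can therefore fix $k$ and $\varepsilon\in(0,1/2)$, independently of $M$, so that
$$\beta_1:=\frac1\beta\Big(\frac{kb^2}{2D}\Big)^2>1,\qquad\beta_2:=\frac{(1+\varepsilon)\beta}{(1-2\varepsilon)^2}<1.$$
Set $g=4\alpha/(kb)$, which tends to zero.

**The rule must respond to a gap of $g$.** Call a step $h$ *unresponsive* if $\Psi_h$, given the values $(0,g)$, plays $1$ with probability below $1/2+b/4$.

Suppose there are $k$ such steps. Take a single reward that pays $g$ for action $1$ at each of them. The total is at most $kg\le1$ for large $M$, and the action values at these steps differ by exactly $g$. Let the comparator play $1$ with probability $(1+b)/2$ at these steps and follow $\mu$ elsewhere. It has $C_{\rm KL}=D$ and $C_{\rm TR}\le2^k\le\sqrt M$. It beats the fixed point by more than $kgb/4=\alpha$, which is impossible. So fewer than $k$ steps are unresponsive.

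Let
$$n=\Big\lceil\frac{4\beta\log\ell}{\pi^2g^2}\Big\rceil=O(\ell).$$
Since $H/\ell\to\infty$, we can choose $n$ steps in $\{2,\dots,H-1\}$ that are not unresponsive. Run (5) from $x=1/2$ with gap $g$ at these steps. The walk stays in $[0,1]$ once $g\le\varepsilon$. Let $E=\{X_{H-1}\in I\}$.

**The event $E$ is rare under the reference.** On $E$ the walk never stops, so $g\sum(a_h-p_h)>-1/2$, where the sum is over the chosen steps. Since $p_h\ge1/2+b/4$ and $ng\to\infty$,
$$\sum\Big(a_h-\frac12\Big)>\frac{nb}4-\frac1{2g}=(1-o(1))\frac{nb}4.$$
By Hoeffding's inequality, the reference probability of $E$ is at most $\exp(-(1-o(1))nb^2/8)$. Substituting the definitions of $n$, $g$ and $\alpha$ gives $nb^2/8\ge\beta_1\ell$. The probability is therefore at most $1/(4M)$ for large $M$.

**The event $E$ is much more likely under the rule.** Put $\vartheta=\pi/(1-2\varepsilon)$. Define $f(x)=\cos^{1+\varepsilon}(\vartheta(x-\frac12))$ on $I$, and $f=0$ elsewhere. Then $f$ is Lipschitz and $f'$ is absolutely continuous. On $I$, writing $t=\vartheta(x-\frac12)$,
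$$f''(x)=(1+\varepsilon)\vartheta^2\cos^{\varepsilon-1}(t)\,\big(\varepsilon\sin^2t-\cos^2t\big)\ge-(1+\varepsilon)\vartheta^2f(x).$$

Moreover, $f''$ is negative only where $f$ exceeds a positive constant depending on $\varepsilon$. If $v$ is such a point and $|v-x|\le g$, then $f(v)\le(1+O(g))f(x)$. Hence, uniformly in $x$,
$$f''\ge-(1+O(g))(1+\varepsilon)\vartheta^2f(x)\quad\text{almost everywhere on }[x-g,x+g].$$

Under the rule, each increment of the walk has conditional mean zero, size at most $g$, and conditional variance at most $g^2/4$. At each chosen step, Taylor's formula gives
$$\mathbb E[f(X_h)\mid X_{h-1}]\ge\Big(1-(1+O(g))\frac{(1+\varepsilon)\vartheta^2g^2}8\Big)f(X_{h-1}).$$
Since $f(1/2)=1$ and $f\le\mathbf 1_I$,
$$P\ge\mathbb Ef(X_{H-1})\ge\exp\Big(-(1+o(1))\frac{(1+\varepsilon)\vartheta^2ng^2}8\Big)=\ell^{-\beta_2/2-o(1)}.$$

Lemma D.1 now gives $\mathcal E_{M,H}(\Psi)\ge\ell^{-\beta_2/2-o(1)}$. This exceeds $\alpha=\ell^{-1/2+o(1)}$, a contradiction. Since $\beta<1$ was arbitrary, part 2 follows.

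### D.4 Lower Bound for DR-PO

Fix $\beta\in(0,1)$, and choose $\varepsilon\in(0,1/4)$ with $(1-\varepsilon)(1-2\varepsilon)>\beta$. Suppose that for arbitrarily large $M$, some $\lambda$ has $\mathcal E_{M,H}(\Psi^{\rm soft}_\lambda)\le\beta D/\log\ell$.

**The parameter $\lambda$ must be small.** Fix $J>D$ so large that
$$(J-\sqrt J)\big(D/J-e^{-\sqrt J}\big)\ge(1-\varepsilon)D.$$
At one step, give action $1$ reference probability $e^{-J}$ and reward $\min\{1,\lambda(J-\sqrt J)\}$. All other rewards are zero, and $\mathcal R$ is a singleton. The softmax rule plays this action with probability at most $e^{-\sqrt J}$.

The comparator plays it with probability $D/J$ and follows $\mu$ elsewhere. It has $C_{\rm TR}\le e^J$ and $C_{\rm KL}\le D$. The suboptimality is at least
$$\min\big\{D/J-e^{-\sqrt J},\ (1-\varepsilon)\lambda D\big\}.$$
The first entry is a positive constant. For large $M$ we must therefore have $1/\lambda\ge(1-\varepsilon)(\log\ell)/\beta$.

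**A small $\lambda$ opens a long lock.** Run (5) from $x=1-2\varepsilon$, with gap $g=1-2\varepsilon$ at $n=\lceil\log_2(4M)\rceil$ steps. At each of these steps, the rule plays $0$ with probability
$$z\le e^{-g/\lambda}\le\ell^{-(1-\varepsilon)(1-2\varepsilon)/\beta}.$$
In particular, $nz\to0$.

After $i$ ones, the walk is at $g(1+iz)\in I$. If the first zero occurs at the $i$-th chosen step, the walk stops at $giz\in[0,\varepsilon]$. Let $E$ be the event that all $n$ actions are ones. Its reference probability is at most $1/(4M)$, while $P=(1-z)^n\to1$. Lemma D.1 gives a positive constant lower bound, a contradiction. This proves part 1.

### D.5 The $\chi^2$ and Forward KL Penalties

Given a gap $g$, let $p$ and $\nu$ be the probabilities of action $1$ under the rule and the reference. For the $\chi^2$ penalty with $\nu=1/2$, we have $p=\min\{1,\frac12+\frac g{8\lambda}\}$. For forward KL, the first-order condition is
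$$\frac g\lambda=\frac{1-\nu}{1-p}-\frac\nu p.$$
It implies $1-p\le\lambda/g$, and also $p\le\frac12+\frac g{4\lambda}$ when $\nu=1/2$.

If $\lambda\ge1/16$, use a single rewarded step with $\nu=1/2$ and $g=1/16$. Both rules have $p\le3/4$. They lose at least $1/64$ to the comparator that plays $1$ at that step.

If $\lambda<1/16$, apply Lemma D.1 with $x=1/2$ and $\varepsilon=g=1/4$.

- For $\chi^2$, use $\lceil\log_2(4M)\rceil$ steps with uniform reference, and let $E$ be the event that all of them are ones. Then $P=1$.
- For forward KL, use one step with $\nu=1/(4M)$, and let $E$ be the event that its action is $1$. Then $P\ge3/4$.

In every case $\mathcal E_{M,H}\ge3/256>1/100$, which proves part 3. ∎

## E Auxiliary Lemmas

**Lemma E.1 (MLE; Chang et al., 2024, Lemma C.2, following Zhan et al., 2024).** If $r^\star\in\mathcal R$, then with probability at least $1-\delta$,
$$\mathbb E_{\tau^0,\tau^1\sim d^\mu}\big[(\hat r-r^\star)(\tau^0)-(\hat r-r^\star)(\tau^1)\big]^2\le\frac{c_1\kappa^2\log(|\mathcal R|/\delta)}M.$$

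**Lemma E.2 (least squares; Song et al., 2022, as stated in Chang et al., 2024, Lemma C.1).** Consider $n$ i.i.d. pairs $(x,y)$ with $|y|\le1$. Suppose $f^\star(x)=\mathbb E[y\mid x]$ belongs to a finite class $\mathcal F$ of $[-1,1]$-valued functions. With probability at least $1-\delta$, the least squares solution $\hat f$ satisfies
$$\mathbb E_x\big(\hat f(x)-f^\star(x)\big)^2\le\frac{256\log(2|\mathcal F|/\delta)}n.$$

**Lemma E.3 (performance difference; Kakade and Langford, 2002).** For any policies $\pi,\pi'$ and reward $r$,
$$V^{\pi,r}(s_1)-V^{\pi',r}(s_1)=\sum_{h=1}^H\mathbb E_{s\sim d_h^\pi}\big\langle Q^{\pi',r}(s,\cdot),\,\pi(s)-\pi'(s)\big\rangle.$$
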